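# How Much Attention Capacity Can a Deep Graph Transformer Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2023) attribute the depth bottleneck of graph transformers to the decay of attention capacity, which they bound by a product of trajectory-dependent coefficients. We determine how much capacity the best attention mechanism can keep. Consider a transformer of width $d$ on $n$ tokens at Gaussian initialization, with residual connections, token-wise layer normalization and ReLU feed-forward blocks. For every graph, input and attention mechanism, we prove that the expected normalized capacity at depth $l$ is $O(1/l+\sqrt{\log n/d})$. With at least $\log n$ heads, one explicit attention rule attains this order at all depths, so capacity need not vanish. We also locate the onset of exponential decay. It is forced when the share of attention common to all tokens exceeds a large multiple of $\sqrt{\log n/d}$, and it can be avoided forever below a small multiple. No limit in width or depth is taken.

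## 1 Introduction

Graph transformers often gain little from additional layers. Zhao et al. (2023) explain this through *attention capacity*, the largest change in output that a layer can produce by moving its attention between substructures. Their main theorem bounds the capacity at depth $l$ by a multiple of $\prod_{i<l}\alpha_i$, or of $\prod_{i<l}\alpha_i\gamma_i$ when feed-forward blocks are included. They propose local attention on substructures as a remedy.

That bound does not decide whether capacity vanishes. Each $\alpha_i$ depends on the hidden states and is only shown to be smaller than one, while $\gamma_i$ may exceed one. The argument also assumes that each attention module approximately preserves norms, and it treats layer normalization as an affine map shared by all tokens. Later work gives much more precise results for particular attention maps. A graph transformer, however, can reshape its attention through masks, structural biases and extra tokens. We therefore ask what can be achieved over *all* attention mechanisms.

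We answer this question for Gaussian value and feed-forward weights. With at least $\log n$ heads and a mild condition on the substructures, the capacity $F_l$ satisfies

$$
\sup_{\text{input, attention}}\ \mathbb E\,\frac{F_l}{\sqrt n}\ \asymp\ \frac1{l+1}+\sqrt{\frac{\log n}{d}}\qquad\text{for every } l\ge0 .
$$

The second term is a finite-width effect. Each random layer stretches some token differences slightly more than others, and attention can turn these fluctuations into steady growth by copying the longest difference.

The paper makes three contributions.

- We replace the trajectory-dependent product by an explicit bound that holds for every attention mechanism, with no norm-preservation assumption (Theorems 1 and 2).
- We construct an attention rule with a matching lower bound. This gives the law above and the order of the threshold for exponential decay (Theorem 3 and Corollary 1).
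- We prove an exponential separation between the capacities of local and global attention (Theorem 4).

## 2 Related Work

**Rank collapse.** Dong et al. (2021) prove doubly exponential collapse for pure attention. Wu et al. (2024) treat masks and layer normalization for bounded query and key weights, without residual connections. Geshkovski et al. (2025) prove collapse from a hemisphere for deterministic attention flows. Our use of ergodicity coefficients and of the distance from the origin to the tokens' convex hull is in the spirit of the last two works. Chen et al. (2025) obtain asymptotic oversmoothing rates for residual graph networks with fixed aggregation.

**Random transformers.** Noci et al. (2022), Giorlandino and Goldt (2025) and Wang et al. (2026) study token correlations at initialization through limits or moment approximations. Ayday et al. (2026) study infinite-width graph transformers. Fedorov et al. (2026), Koubbi et al. (2026) and Agazzi et al. (2026) derive continuous-depth limits and prove clustering results for them.

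The closest work on decay is Scardala et al. (2026). In a continuous-depth model with softmax attention and feed-forward noise, they find the exact exponent that decides local collapse, and a sufficient condition for global collapse. These results concern prescribed attention maps. Ours concern the discrete network and hold uniformly over attention. We know of no earlier result giving the floor or the threshold of order $\sqrt{\log n/d}$.

**Deep ReLU networks.** The $1/l$ decay of angles without attention is known at infinite width (Hayou et al., 2019). Buchanan et al. (2021) and Jakub and Nica (2023) study the angle process at finite width. We use the kernel of Cho and Saul (2009).

**Selection and non-collapse.** Negative moments of distances are a standard tool for excluding collapse, used for example by Scardala et al. (2026). That selection converts noise into drift is familiar from particle systems with selection (Brunet and Derrida, 1997).

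## 3 Preliminary

### 3.1 Graph and Substructure

There are $n\ge2$ tokens: the nodes of a graph and any auxiliary tokens, such as substructure tokens. We fix a family of substructures. Each substructure $S$ is a nonempty set of tokens and carries a fixed probability vector $e_S\in\mathbb R^n$ supported on $S$.

### 3.2 Transformer

Let $H_l$ be the hidden state after $l$ layers. Its rows $x_1,\dots,x_n$ are unit vectors in $\mathbb R^d$. With $\operatorname{LN}(v)=v/|v|$, a layer with $h$ heads and row-stochastic attention matrices $A^1,\dots,A^h$ computes

$$
\begin{aligned}
y_{ik}&=\textstyle\sum_j A^k_{ij}x_j,\qquad \varphi_i=(V_1y_{i1},\dots,V_hy_{ih})\in\mathbb R^p,\\
z_i&=\operatorname{LN}(x_i+\sigma O\varphi_i),\\
x_i^{\rm new}&=\operatorname{LN}\big(z_i+\tau U\sqrt2\operatorname{ReLU}(Wz_i)\big).
\end{aligned}
\tag{1}
$$

The matrix $V\in\mathbb R^{p\times d}$ stacks $h$ blocks $V_k$ of equal size. The other weights are $O\in\mathbb R^{d\times p}$, $W\in\mathbb R^{q\times d}$ and $U\in\mathbb R^{d\times q}$, where $p,q\ge d$. All entries, in all layers, are independent centered Gaussians. The variance in each matrix is the reciprocal of its number of rows.

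This is the post-norm block with zero biases and unit gains. The constants $\sigma>0$ and $\tau\ge0$ absorb other initialization variances and any residual multiplier. Normalization with mean subtraction in $\mathbb R^{d+1}$ gives the same model on the hyperplane $\mathbf 1^\perp$.

**Definition 1.** An *attention rule* chooses the matrices $A^k$ of each layer as measurable functions of the graph, the input, the weights of earlier layers, and auxiliary randomness independent of all the matrices $V,O,W,U$. The rule is *$\kappa$-global* if, in every head and layer,

$$\sum_j\min_i A^k_{ij}\ge\kappa .$$

The definition covers softmax and hard attention, fixed or random query and key weights, structural biases and all masks, including that of Zhao et al. Every rule is $0$-global. Unmasked softmax attention is $e^{-B}$-global if the logits in each row differ by at most $B$.

Positive constants $c,C,d_0$ depend only on $\sigma$ and $\tau$ unless stated otherwise, and $c,C$ may change between occurrences. We assume throughout that $d\ge d_0$ and $\log n\le d$.

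## 4 Theoretical Results

### 4.1 Definition of Attention Capacity

Write $W_l^{VO}=\sigma(OV)^\top$ for the value-output matrix of the layer that reads $H_l$.

**Definition 2** (Zhao et al., 2023). The attention capacity $F_l$ is the maximum of $|(A-A')H_lW_l^{VO}|_F$ over $n\times n$ matrices $A,A'$ whose rows are convex combinations of the vectors $e_S$.

The rows can be optimized separately, and a convex function on a polytope is maximized at a vertex. Since $|H_l|_F=\sqrt n$, the normalized capacity is exactly

$$
\bar F_l:=\frac{F_l}{\sqrt n}=\max_{S,S'}\big|(e_S-e_{S'})^\top H_lW_l^{VO}\big| .
\tag{2}
$$

For a probability vector $\mu$, put $\operatorname{Var}_\mu(x)=\frac12\sum_{i,j}\mu_i\mu_j|x_i-x_j|^2$. The *radius* $R\in[0,1]$ of a family of unit vectors is defined by

$$
R^2=\max_\mu\operatorname{Var}_\mu(x)=1-\min_\mu\Big|\sum_i\mu_ix_i\Big|^2 .
\tag{3}
$$

All pairwise distances are at most $2R$. We write $R_l$ for the radius of $H_l$, and set

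$$
\varepsilon=\sqrt{\frac{\log n}{d}},\qquad
\alpha_\kappa=\sqrt{\frac{1+\sigma^2(1-\kappa)^2}{1+\sigma^2}},\qquad
\Psi_l(\lambda)=\Big(\sum_{k=0}^l\lambda^{-k}\Big)^{-1}.
$$

The function $\Psi_l$ is increasing. It is at most $\lambda^l$, equals $1/(l+1)$ at $\lambda=1$, and exceeds $1-1/\lambda$ when $\lambda>1$.

### 4.2 Decay of Attention Capacity with Depth

We begin with attention modules alone.

**Theorem 1 (Stacked attention modules).** *Let $\tau=0$, $R_0<1$ and $\beta\in(0,1)$. Put $T_0=R_0/\sqrt{1-R_0^2}$, $L=\max(1,T_0/\beta)$ and $\lambda=\alpha_\kappa+CL^3\varepsilon$. If $\lambda\le1$, then for every $\kappa$-global rule, with probability at least $1-\beta$,*

$$\bar F_l\le \frac{2T_0}{\beta}\,|W_l^{VO}|_2\,\lambda^l\qquad\text{for all }l\ge0 .$$

The condition $R_0<1$ says that the convex hull of the input avoids the origin. It is weaker than the full row rank assumed by Zhao et al., and it cannot be dropped. If $\sum_i\mu_ix_i=0$, the $1$-global rule with all rows equal to $\mu$ leaves the input unchanged.

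With feed-forward blocks, no condition on the input is needed.

**Theorem 2 (Upper bound for stacked transformer layers).** *Let $\tau>0$ and $\kappa\in[0,1]$. For every input, every $\kappa$-global rule and every $l\ge0$,*

$$\mathbb E\,\bar F_l\le C\,\Psi_l(\alpha_\kappa+C\varepsilon).$$

Both theorems are proved in Appendix A.3. The term $\varepsilon$ enters the proof through a union bound, but the next theorem shows that it is necessary.

**Theorem 3 (Matching lower bound).** *Let $\tau\ge0$ and $0\le\kappa\le\kappa_0<1$, and allow the constants to depend on $\kappa_0$. Suppose that the family contains two disjoint substructures that together cover at most half of the tokens. Put $\varepsilon_h=\sqrt{\min(h,\log n)/d}$. There are an input and a $\kappa$-global rule such that, for every $l\ge0$,*

$$\mathbb E\big[1/\bar F_l\big]\le \frac{C}{\Psi_l(\alpha_\kappa+c\varepsilon_h)} .$$

*In particular, $\mathbb E\bar F_l\ge c\,\Psi_l(\alpha_\kappa+c\varepsilon_h)$. For each $l$ and $\beta\in(0,1)$, we also have $\bar F_l\ge c\beta\,\Psi_l(\alpha_\kappa+c\varepsilon_h)$ with probability at least $1-\beta$.*

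The rule is described in Section 5 and analyzed in Appendix A.5.

**Corollary 1 (Capacity law and threshold).** *Let $\tau>0$ and $h\ge\log n$, and let the substructures be as in Theorem 3.*

1. *For every $l\ge0$, the supremum of $\mathbb E\bar F_l$ over inputs and attention rules lies between $c\,(\frac1{l+1}+\varepsilon)$ and $C\,(\frac1{l+1}+\varepsilon)$.*
2. *If $\kappa\ge C\varepsilon$, every input and $\kappa$-global rule satisfy $\mathbb E\bar F_l\le Ce^{-c\kappa l}$ for all $l$.*
3. *If $\kappa\le c\varepsilon$, some input and $\kappa$-global rule satisfy $\mathbb E\bar F_l\ge c\varepsilon$ for all $l$.*

The upper bounds hold for any number of heads. With one head, Theorem 3 gives a lower bound of order $\frac1{l+1}+d^{-1/2}$. Thus four tokens and one head already suffice to prevent capacity from vanishing. For one head, the upper and lower bounds on the floor differ by a factor of order $\sqrt{\log n}$, and we do not close this gap.

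### 4.3 Local Attention in Deep Models

Fix a mask. Let $B_l(S)$ be the set of tokens reachable from $S$ in at most $l$ steps, where a step leads from a token to one that it may attend to.

**Theorem 4 (Local attention).** *Let $l\le d$, and let $S,S'$ be substructures. Suppose that the input equals $x^+$ on $B_l(S)$ and $x^-$ on $B_l(S')$, where $\theta=|x^+-x^-|\in(0,2)$. Every rule that respects the mask satisfies*

$$\mathbb E\big[1/\bar F_l\big]\le C(\theta^{-1}+l),\qquad\text{and hence}\qquad \mathbb E\bar F_l\ge\frac{c}{\theta^{-1}+l}.$$

The proof is in Appendix A.6. Take $\tau>0$, $\theta=1$ and $l\le1/\varepsilon$. On such an input, every rule that respects the mask attains the largest order allowed by Theorem 2. On the same input, every $\kappa$-global rule with $\kappa\ge C\varepsilon$ has expected normalized capacity at most $Ce^{-c\kappa l}$. Zhao et al. compare the worst-case coefficients of two upper bounds, whereas this result separates the capacities themselves.

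## 5 Approach

We now construct the rule of Theorem 3. It arranges the tokens in pairs and broadcasts the longest pair with random signs.

### 5.1 Token Pairing

For a small constant $c_0>0$, let

$$N=\max\big(2,\ \lfloor\min(n/4,\ e^{c_0h},\ e^{c_0d})\rfloor\big).$$

Partition the tokens into $2N$ nonempty classes $(a,\pm)$, $1\le a\le N$, with the two given substructures as the classes $(1,+)$ and $(1,-)$. This is possible because $n\ge4$ and at least $n/2\ge2(N-1)$ other tokens remain.

The input assigns one unit vector to all $+$ classes and another, at distance $1$ from it, to all $-$ classes. Tokens in a class use the same attention rows, so they stay equal. Write their common value as

$$x_a^\pm=m_a\pm u_a/2,\qquad m_a\perp u_a,\qquad |m_a|^2=1-|u_a|^2/4 .$$

### 5.2 Attention to the Longest Pair

In each layer, let $*$ be an index maximizing $|u_a|$, with ties broken uniformly at random. Draw fresh independent uniform signs $\omega_{ak}$, and put $\delta=1-\kappa$.

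In head $k$, class $(a,\pm)$ gives weight $(1\pm\delta\omega_{ak})/2$ to a fixed token of class $(*,+)$. It gives the remaining weight to a fixed token of class $(*,-)$. Both weights are at least $\kappa/2$, so the rule is $\kappa$-global.

Before normalization, pair $a$ becomes $M_a\pm D_a/2$, where

$$
M_a=m_a+\sigma OVm_*,\qquad D_a=u_a+\sigma\delta\,O\psi_a,\qquad \psi_a=(\omega_{ak}V_ku_*)_{k\le h}.
\tag{4}
$$

Informally, the signs keep the fluctuations of the lengths $|D_a|$ from moving together. The longest pair then gains a relative amount of order $\sqrt{\log N/d}$ per layer. The feed-forward block removes a relative amount of order $|u_*|$. For $\kappa=0$, the two effects balance when $|u_*|\asymp\sqrt{\log N/d}$.

## 6 Conclusions

At Gaussian initialization, no attention mechanism keeps expected normalized capacity of larger order than $1/l+\sqrt{\log n/d}$, and $\log n$ heads suffice to attain this order. The same quantity $\sqrt{\log n/d}$ determines how much shared attention forces exponential decay.

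The results do not cover trained value or feed-forward weights, and the constants are not optimized. The extremal rule is a randomized function of the hidden state. Whether dot-product attention with fixed query and key weights can attain the floor remains open, as does the exact order of the floor for one head.

## Appendix A. Proof of Theorems

We abbreviate $\alpha=\alpha_\kappa$, so $(1+\sigma^2)^{-1/2}\le\alpha\le1$. Statements about one sublayer are conditional on its input and attention matrices unless stated otherwise. For a random vector $v$, write $\|v\|=(\mathbb E|v|^2)^{1/2}$ and $\hat v=v/\|v\|$.

Both sublayers in (1) have the form $x_i\mapsto\operatorname{LN}(v_i)$ with $v_i=x_i+\gamma O\varphi_i$. For attention, $\gamma=\sigma$. For the feed-forward sublayer, $(\gamma,O,p)$ stands for $(\tau,U,q)$, and $\varphi_i=\sqrt2\operatorname{ReLU}(Wx_i)$.

### A.1 Gaussian Estimates

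We use three published facts.

- **Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1). A sum of $k$ independent centered variables of sub-exponential norm at most $K$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min(t^2/(kK^2),t/K))$. Its $L^j$ norm is therefore at most $CK(\sqrt{kj}+j)$ for $j\ge2$.
- **Sudakov's inequality** (ibid., Theorem 7.4.1). If $G_1,\dots,G_J$ are centered and jointly Gaussian, and $\mathbb E(G_a-G_b)^2\ge r^2$ for $a\neq b$, then $\mathbb E\max_aG_a\ge cr\sqrt{\log J}$.
- **The ReLU kernel** (Cho and Saul, 2009). For unit vectors with $\langle x,y\rangle=\rho$ and a standard Gaussian vector $g$,
$$2\,\mathbb E\big[\operatorname{ReLU}\langle g,x\rangle\operatorname{ReLU}\langle g,y\rangle\big]=\rho+\frac1\pi\int_\rho^1\arccos s\,ds .$$

In the feed-forward sublayer, it follows that $\|v_i\|^2=1+\tau^2$ and

$$
\mathbb E\langle\hat v_i,\hat v_j\rangle=f(\langle x_i,x_j\rangle),\qquad f(\rho)=\rho+\frac{\tau^2}{\pi(1+\tau^2)}\int_\rho^1\arccos s\,ds .
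\tag{5}
$$

The function $f$ is increasing and convex on $[-1,1]$.

**Lemma 1.** *Let $g$ be standard Gaussian in $\mathbb R^k$, and let $x\ne0$ and $\gamma\ge0$. Then $\mathbb P(|x+\gamma g|\le r|x|)\le r^k$ for $r>0$. Hence $\mathbb E(|x|/|x+\gamma g|)^4\le k/(k-4)$ when $k>4$.*

*Proof.* Assume $|x|=1$. Put $s=k/(2r^2)$ and $y=1+2s\gamma^2$. The probability is at most

$$e^{sr^2}\,\mathbb E e^{-s|x+\gamma g|^2}=e^{k/2}y^{-k/2}e^{-s/y}.$$

Over $y>0$, the right side is largest at $y=r^{-2}$, where it equals $r^k$. Integrating the tail gives the moment bound. ∎

Call $v=x+\gamma O\varphi$ *$K$-regular* if $x$ is deterministic with $|x|\le K$, and $\varphi$ is independent of $O$ with independent coordinates of sub-Gaussian norm at most $K/\sqrt p$.

**Lemma 2.** *If $v$ is $K$-regular and $2\le j\le2d$, the deviation $\big||v|^2-\|v\|^2\big|$ has $L^j$ norm at most $CK^2\sqrt{j/d}$. Consequently:*

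1. *The maximum deviation of $J$ such vectors, where $2\le J\le e^{2d}$, has $L^2$ norm at most $CK^2\sqrt{\log J/d}$.*
2. *For fixed $t>0$, the deviation exceeds $tK^2$ with probability at most $Ce^{-c(t)d}$.*

*Proof.* In law, $v=x+\gamma|\varphi|g/\sqrt d$ with $g$ an independent standard Gaussian vector. Then

$$|v|^2-\|v\|^2=\frac{2\gamma|\varphi|\langle x,g\rangle}{\sqrt d}+\gamma^2|\varphi|^2\Big(\frac{|g|^2}d-1\Big)+\gamma^2\big(|\varphi|^2-\mathbb E|\varphi|^2\big).$$

By Bernstein's inequality and $p\ge d$, the two parenthesized terms have $L^j$ norms at most $C\sqrt{j/d}$ and $CK^2\sqrt{j/d}$. In particular, $|\varphi|^2$ has $L^j$ norm at most $CK^2$. Independence of $g$ and $\varphi$ gives the moment bound.

For (1), take $j=\max(2,\log J)$ and bound the maximum by the $\ell^j$ norm. For (2), apply Markov's inequality with $j$ a small multiple of $d$. ∎

### A.2 The Radius after One Sublayer

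Put $b_0=\sqrt2\,\tau^2/(3\pi(1+\tau^2))$ and

$$\phi_{\rm att}(r)=\frac{\alpha r}{\sqrt{1-r^2+\alpha^2r^2}},\qquad \phi_{\rm ff}(r)=\frac r{1+b_0r}.$$

On $[0,1]$, both functions lie between $cr$ and $r$.

**Lemma 3.** *Let $R$ and $R'$ be the radii before and after a $\kappa$-global attention sublayer or a feed-forward sublayer, and let $\phi$ be the corresponding function. Then $R'\le(1+\xi)\phi(R)$, where $\xi\ge0$ and $\mathbb E\xi\le C\varepsilon$.*

*Proof.* If $R=0$, then $R'=0$, so assume $R>0$. The vectors $\hat v_i$ are unit vectors for the Hilbert norm $\|\cdot\|$. Let $\bar R$ be their radius (3) in that norm. We first prove $\bar R\le\phi(R)$.

*Attention.* Here

$$\mathbb E\langle v_i,v_j\rangle=\langle x_i,x_j\rangle+\frac{\sigma^2}h\sum_k\langle y_{ik},y_{jk}\rangle .$$

Each head can be written as $A^k=\kappa\mathbf 1\mu_0^\top+(1-\kappa)\tilde A$, with $\mu_0$ a probability vector and $\tilde A$ row-stochastic. For every probability vector $\mu$, the law of total variance gives

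$$\operatorname{Var}_\mu(y_{\cdot k})\le(1-\kappa)^2\operatorname{Var}_{\tilde A^\top\mu}(x)\le(1-\kappa)^2R^2 .$$

Hence $\operatorname{Var}_\mu(v)\le(1+\sigma^2)\alpha^2R^2$ in the Hilbert norm. Every convex combination of the $x_i$ has squared length at least $1-R^2$. Therefore $\bar v=\sum_i\mu_iv_i$ satisfies $\|\bar v\|^2\ge(1+\sigma^2)(1-R^2)$.

Given a probability vector $\mu'$, choose $\mu_i\propto\mu'_i/\|v_i\|$. By Cauchy–Schwarz,

$$
\Big\|\sum_i\mu_i'\hat v_i\Big\|^2=\frac{\|\bar v\|^2}{(\sum_i\mu_i\|v_i\|)^2}\ge\frac{\|\bar v\|^2}{\|\bar v\|^2+\operatorname{Var}_\mu(v)}\ge\frac{1-R^2}{1-R^2+\alpha^2R^2}.
$$

Thus $\bar R\le\phi_{\rm att}(R)$.

*Feed-forward.* Use (5), Jensen's inequality and $\arccos s\ge\sqrt{2(1-s)}$ to obtain

$$\Big\|\sum_i\mu_i\hat v_i\Big\|^2\ge f\Big(\Big|\sum_i\mu_ix_i\Big|^2\Big)\ge f(1-R^2)\ge1-R^2+2b_0R^3 .$$

Thus $\bar R^2\le R^2(1-2b_0R)\le\phi_{\rm ff}(R)^2$.

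*Fluctuations.* Each $\hat v_i$ is $C$-regular, and each $\hat v_i-\hat v_j$ is $CR$-regular. For attention, this follows from

$$|x_i-x_j|\le 2R,\qquad |y_{ik}-y_{jk}|\le2R,\qquad \|v_i\|\ge1,\qquad \big|\|v_i\|-\|v_j\|\big|\le CR .$$

For the feed-forward sublayer, the norms $\|v_i\|$ are equal and ReLU is $1$-Lipschitz. By Lemma 2, the variables

$$\xi_1=R^{-2}\max_{i,j}\big||\hat v_i-\hat v_j|^2-\|\hat v_i-\hat v_j\|^2\big|,\qquad \xi_2=\max_i\big||\hat v_i|^2-1\big|$$

have $L^2$ norm at most $C\varepsilon$.

Let $\Lambda=\max_i|\hat v_i|^{-2}$, and note that $\Lambda\le1+\Lambda\xi_2$. Applying Lemma 1 conditionally on $\varphi_i$ gives $\mathbb P(\min_i|v_i|\le r)\le nr^d\le(er)^d$. Since $\|v_i\|\le C$, we get $\mathbb E\Lambda^2\le C$.

For nonzero vectors, $|v-v'|^2=(|v|-|v'|)^2+|v||v'|\,|\operatorname{LN}(v)-\operatorname{LN}(v')|^2$. Hence $|\operatorname{LN}(v_i)-\operatorname{LN}(v_j)|^2\le\Lambda|\hat v_i-\hat v_j|^2$. By (3),

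$$R'^2\le\Lambda\big(\phi(R)^2+\xi_1R^2\big)\le\phi(R)^2\big(1+\Lambda\xi_2+C\Lambda\xi_1\big).$$

Take $\xi=\Lambda\xi_2+C\Lambda\xi_1$ and apply Cauchy–Schwarz. ∎

### A.3 Proofs of Theorems 1 and 2

Let $T(r)=r/\sqrt{1-r^2}$, with $T(1)=\infty$. Then

$$
T(\phi_{\rm att}(r))=\alpha T(r),\qquad \frac1{T(\phi_{\rm ff}(r))}\ge\frac1{T(r)}+b_0 .
\tag{6}
$$

The inequality follows from $(1+b_0r)^2-r^2\ge(\sqrt{1-r^2}+b_0r)^2$.

For $L\ge1$, let $\Phi=\min(T,L)$, extended by the value $L$ for $r>1$. This function is nondecreasing and $(1+L^2)^{3/2}$-Lipschitz, and $\Phi(r)\ge r$ on $[0,1]$. Put $\Phi_l=\Phi(R_l)$ and $\phi=\phi_{\rm ff}\circ\phi_{\rm att}$.

Let $\mathcal F_l$ be generated by the auxiliary randomness and the weights of the first $l$ layers. The function $\phi_{\rm ff}$ is increasing, and $\phi_{\rm ff}((1+\xi)r)\le(1+\xi)\phi_{\rm ff}(r)$. Two applications of Lemma 3 therefore give $R_{l+1}\le(1+\xi)\phi(R_l)$, with $\xi\ge0$ and $\mathbb E[\xi\mid\mathcal F_l]\le C\varepsilon$. Consequently,

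$$
\mathbb E[\Phi_{l+1}\mid\mathcal F_l]\le\Phi(\phi(R_l))+CL^3\varepsilon\,\Phi_l .
\tag{7}
$$

Finally, $H_l^\top(e_S-e_{S'})$ is a convex combination of the differences $x_i-x_j$. By (2),

$$
\bar F_l\le\max_{i,j}|\sigma OV(x_i-x_j)| .
\tag{8}
$$

**Proof of Theorem 1.** The case $T_0=0$ is trivial. Otherwise, let $\nu$ be the first $l$ with $\Phi_l=L$. For $l<\nu$, equations (6) and (7) give $\mathbb E[\Phi_{l+1}\mid\mathcal F_l]\le\lambda\Phi_l$. Hence $\Phi_{l\wedge\nu}/\lambda^{l\wedge\nu}$ is a nonnegative supermartingale starting at $T_0$.

By the maximal inequality, it stays strictly below $T_0/\beta\le L$ with probability at least $1-\beta$. Since $\lambda\le1$, this event forces $\nu=\infty$. On it, $R_l\le T_0\lambda^l/\beta$ for all $l$, and (8) finishes the proof. ∎

**Proof of Theorem 2.** Take $L=2\sqrt{1+\sigma^2}/b_0$, so that $b_0\ge2/(\alpha L)$. By (6) and $1/T\ge1/\Phi-1/L$,

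$$\frac1{\Phi(\phi(r))}\ge\frac1{\alpha T(r)}+b_0\ge\frac1\alpha\Big(\frac1{\Phi(r)}+\frac1L\Big).$$

Since $1+\Phi_l/L\le2$, inequality (7) yields

$$\mathbb E[\Phi_{l+1}\mid\mathcal F_l]\le\frac{\lambda\Phi_l}{1+\Phi_l/L},\qquad\lambda=\alpha+C\varepsilon .$$

The right side is concave in $\Phi_l$, so Jensen's inequality gives

$$\frac1{\mathbb E\Phi_{l+1}}\ge\frac1\lambda\Big(\frac1{\mathbb E\Phi_l}+\frac1L\Big).$$

Starting from $\Phi_0\le L$, induction shows that $\mathbb E\Phi_l\le L\max(1,\lambda)\Psi_l(\lambda)\le C\Psi_l(\lambda)$.

Given $\mathcal F_l$, the vectors in (8) are $CR_l$-regular. Lemma 2 then gives $\mathbb E[\bar F_l\mid\mathcal F_l]\le CR_l\le C\Phi_l$. ∎

### A.4 The Inverse Distance of One Pair

Consider unit vectors $m\pm u/2$ with $m,u\ne0$. Suppose that a sublayer sends them, before normalization, to $v^\pm=M\pm D/2$. Put $u'=\operatorname{LN}(v^+)-\operatorname{LN}(v^-)$. We write $|M\wedge D|$ for the area of the parallelogram spanned by $M$ and $D$, so $|m\wedge u|=|m||u|$.

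We first show that

$$
\mathbb E\Big(\frac{|m\wedge u|}{|M\wedge D|}\Big)^4\le C .
\tag{9}
$$

Condition on the features $\varphi$. Then $(M,D)=(m,u)+\gamma O\Xi$ for a fixed $p\times2$ matrix $\Xi$. Multiply on the right by a rotation that makes the columns of $\Xi$ orthogonal. Both areas are unchanged, and the two columns now receive independent isotropic Gaussian perturbations.

Add these perturbations one at a time. Each time, apply Lemma 1 in the orthogonal complement of the other column. This bounds the left side of (9) by $((d-1)/(d-5))^2$. In particular, the new pair almost surely has nonzero midpoint and difference.

**Lemma 4.** *Suppose that $\mathbb E\langle M,D\rangle=0$, that $\|M\|\le C|m|$, and that $\hat M$, $\hat D$ and $\hat M\pm\hat D$ are $C$-regular. For a sufficiently large absolute constant $C_1$, set*

$$\zeta=\max\big(\big||\hat M|^2-1\big|,\ \big||\hat D|^2-1\big|,\ |\langle\hat M,\hat D\rangle|\big),\qquad \Gamma=1+\tfrac12\big(|\hat M|^2-|\hat D|^2\big)+C_1\zeta^2 .$$

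*Then $\Gamma\ge0$, $\mathbb E\Gamma\le1+C/d$, and*

$$
\frac1{|u'|}\le1+\frac{\|M\|}{\|D\|}\,\Gamma+\frac\eta{|u|},\qquad\text{where }\eta\ge0\text{ and }\mathbb E\eta\le Ce^{-cd}.
\tag{10}
$$

*Proof.* We have $\Gamma\ge1-\zeta+C_1\zeta^2\ge0$. Lemma 2 and polarization give $\mathbb E\zeta^2\le C/d$ and $\mathbb P(\zeta>1/4)\le Ce^{-cd}$. The bound on $\mathbb E\Gamma$ follows.

Let $\vartheta$ be the angle between $v^+$ and $v^-$, so that $|u'|=2\sin(\vartheta/2)$. If $\vartheta\ge\pi/2$, then $1/|u'|\le1$. Otherwise, $1/|u'|\le1/\sin\vartheta\le1+\cot\vartheta$. Since $\cot\vartheta=(|M|^2-|D|^2/4)/|M\wedge D|$, in both cases

$$\frac1{|u'|}\le1+\frac{|M|^2}{|M\wedge D|}=1+\frac{\|M\|}{\|D\|}\cdot\frac{|\hat M|^2}{\sqrt{|\hat M|^2|\hat D|^2-\langle\hat M,\hat D\rangle^2}} .$$

On $\{\zeta\le1/4\}$, Taylor's theorem bounds the last fraction by $\Gamma$. Thus the inequality in (10) holds with

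$$\eta=\frac{|M|^2}{|m|}\cdot\frac{|m\wedge u|}{|M\wedge D|}\cdot\mathbf 1\{\zeta>1/4\}.$$

The first two factors have bounded $L^4$ norms, by Lemma 2 and (9). Hölder's inequality gives $\mathbb E\eta\le Ce^{-cd}$. ∎

**Lemma 5.** *The feed-forward sublayer satisfies $\mathbb E[1/|u'|]\le(1+C/d)/|u|+C$.*

*Proof.* Suppose first that $|u|\le1$. Then $|m|\ge\sqrt3/2$, $|m|\le\|M\|\le\sqrt{1+\tau^2}$, $\|D\|\ge|u|$ and $\|v^+\|=\|v^-\|$. Since ReLU is Lipschitz, the hypotheses of Lemma 4 hold.

For $\rho=1-|u|^2/2$ we have $\arccos\rho\le\pi|u|/2$. By (5),

$$\|D\|^2=2(1+\tau^2)(1-f(\rho))\ge(1+\tau^2)|u|^2(1-|u|/2).$$

Hence $\|M\|/\|D\|\le1/|u|+1/2$, and (10) gives the claim.

Now suppose that $|u|>1$. For $s\in[0,1]$, put $v_s=sv^+-(1-s)v^-$. Its residual part $(2s-1)m+u/2$ has length at least $1/2$. Lemma 1 therefore gives $\mathbb P(|v_s|\le r)\le(2r)^d$.

Let $Y=\max(|v^+|,|v^-|)$. Then $|u'|\ge2\min_s|v_s|/Y$, and $s\mapsto v_s$ is $2Y$-Lipschitz. If $Y\le1/r$ and $|u'|\le r^2$, some point of a fixed grid of mesh $r^2/4$ has $|v_s|\le r$. Since $\mathbb EY^4\le C$, for $r\le1/2$ we obtain

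$$\mathbb P(|u'|\le r^2)\le Cr^4+Cr^{-2}(2r)^d\le Cr^4 .$$

Integrating the tail gives $\mathbb E[1/|u'|]\le C$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Consider the rule of Section 5, and put $\varepsilon_0=\sqrt{\log N/d}$. Then $1/d\le2\varepsilon_0^2$. We can make $\varepsilon_0$ as small as needed by decreasing $c_0$ and increasing $d_0$. The constants in the estimates below are uniform over all sufficiently small $c_0$. Once $c_0$ is fixed, $\varepsilon_0\ge c\varepsilon_h$.

Condition on the current state and the index $*$. Write

$$t_a=\frac1{|u_a|},\qquad \bar t=\frac1N\sum_at_a,\qquad w=\frac{\sigma^2\delta^2}{1+\sigma^2\delta^2},\qquad Z=(1-w)\bar t+w\min_at_a .$$

Then $c\le w\le1-c$ and $t_*\le Z\le\bar t\le CZ$.

For every choice of signs, (4) gives $\mathbb E\langle M_a,D_a\rangle=0$ and

$$\|M_a\|^2=|m_a|^2+\sigma^2|m_*|^2,\qquad\|D_a\|^2=|u_a|^2+\sigma^2\delta^2|u_*|^2 .$$

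We have $|m_*|\le|m_a|$, and distinct feature coordinates use distinct rows of $V$. Hence Lemma 4 applies to every pair. Denote its variables by $\zeta_a,\Gamma_a,\eta_a$. Convexity of $x^{-1/2}$ gives

$$
\frac{\|M_a\|}{\|D_a\|}\le\frac{\big((1-w)|u_a|^2+w|u_*|^2\big)^{-1/2}}\alpha\le\frac{(1-w)t_a+wt_*}\alpha\le\frac{t_a}\alpha .
\tag{11}
$$

Let a prime denote a value after the attention sublayer. By (10) and (11), for every choice of signs,

$$
\mathbb E\,t_a'\le\alpha^{-1}(1+C/d)\big((1-w)t_a+wt_*\big)+1 .
\tag{12}
$$

From here on, expectations also average over the signs. The next lemma gives the gain from selection.

**Lemma 6.** *There is a constant $c_1\in(0,1]$ with the following property. If $I\subseteq\{1,\dots,N\}$ has more than $N/2$ elements, and $t_a\le(1+\varepsilon_0)t_*$ for all $a\in I$, then $\mathbb E\min_{a\in I}\Gamma_a\le1-c_1\varepsilon_0$.*

*Proof.* All maxima and minima are over $I$. Note that $|\psi_a|=|Vu_*|$ for every $a$. Decompose $|\hat D_a|^2-1=G_a+Q_a+Y_a$, where

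$$
G_a=\frac{2\sigma\delta\langle u_a,O\psi_a\rangle}{\|D_a\|^2},\quad
Q_a=\frac{\sigma^2\delta^2(|O\psi_a|^2-|\psi_a|^2)}{\|D_a\|^2},\quad
Y_a=\frac{\sigma^2\delta^2(|Vu_*|^2-|u_*|^2)}{\|D_a\|^2}.
$$

*Step 1: the linear terms.* Given $V$ and the signs, the $G_a$ are centered and jointly Gaussian, with correlations

$$\frac{\langle u_a,u_b\rangle}{|u_a||u_b|}\cdot\frac{\langle\psi_a,\psi_b\rangle}{|Vu_*|^2}.$$

Let $\mathcal E$ be the event that $|Vu_*|^2\ge|u_*|^2/2$ and that all these correlations, for $a\ne b$, are at most $1/2$. We claim that $\mathbb P(\mathcal E)\ge1/4$. By Chebyshev's inequality, the first condition fails with probability at most $8/p\le1/4$.

If $N=2$, the single correlation has a symmetric law, and the claim follows.

If $N\ge3$, then $N\le e^{c_0h}$. For $a\ne b$, the quantity

$$\frac{\langle\psi_a,\psi_b\rangle}{|u_*|^2}=\sum_{k=1}^h\omega_{ak}\omega_{bk}\frac{|V_ku_*|^2}{|u_*|^2}$$

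is a sum of independent centered variables of sub-exponential norm at most $C/h$. By Bernstein's inequality, the probability that some such sum exceeds $1/4$ in absolute value is at most $N^2e^{-ch}\le N^{2-c/c_0}$. This is at most $1/3$ for small $c_0$, and the claim follows again.

On $\mathcal E$, each $G_a$ has conditional variance at least $c/d$, and so does each difference $G_a-G_b$ with $a\ne b$. Also $|I|\ge2$ and $|I|^2\ge2|I|>N$. Sudakov's inequality bounds the conditional mean of $\max G_a$ below by $c\varepsilon_0$ on $\mathcal E$. Off $\mathcal E$, this mean is nonnegative. Thus $\mathbb E\max G_a\ge c\varepsilon_0$.

*Step 2: the quadratic terms.* Given $V$ and the signs, $d|O\psi_a|^2/|\psi_a|^2$ is chi-squared with $d$ degrees of freedom. As in Lemma 2, this gives $\mathbb E\max|Q_a|\le C\varepsilon_0$.

This bound has the same order as the gain, so we need to exclude cancellation. Write $O=rO_1+\sqrt{1-r^2}\,O_2$, where $O_1,O_2$ are independent copies of $O$ and $r\in(0,1)$. Averaging over $O_2$ turns $G_a+Q_a$ into $rG_a(O_1)+r^2Q_a(O_1)$. By Jensen's inequality,

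$$\mathbb E\max(G_a+Q_a)\ge r\,\mathbb E\max G_a-r^2\,\mathbb E\max|Q_a|\ge(cr-Cr^2)\varepsilon_0 .$$

For a small constant $r$, this is a positive multiple of $\varepsilon_0$.

Next, $Y_a=Y_*\|D_*\|^2/\|D_a\|^2$, and the ratio lies in $[1,(1+\varepsilon_0)^2]$. Since $\mathbb EY_*=0$ and $\mathbb E|Y_*|\le C/\sqrt d$, we have $\mathbb E\min Y_a\ge-C\varepsilon_0^2$. Therefore

$$
\mathbb E\max\big(|\hat D_a|^2-1\big)\ge c\varepsilon_0-C\varepsilon_0^2 .
\tag{13}
$$

*Step 3: the normalization.* Let $a_0$ maximize $|\hat D_a|$ over $I$. This index is a function of $(O,Vu_*,\omega)$. Because $m_*\perp u_*$, the vector $Vm_*$ is independent of that triple. Thus, for every $a$,

$$\mathbb E\big[|M_a|^2\mid O,Vu_*,\omega\big]=|m_a|^2+\sigma^2|m_*|^2\,|O|_F^2/p .$$

It follows that

$$\mathbb E\big(|\hat M_{a_0}|^2-1\big)\le\mathbb E\big||O|_F^2/p-1\big|\le\sqrt{2/(pd)}\le\sqrt2/d .$$

Lemma 2, applied given the signs, also yields $\mathbb E\max\zeta_a^2\le C\varepsilon_0^2$. Together with (13), these bounds give $\mathbb E\Gamma_{a_0}\le1-c\varepsilon_0+C\varepsilon_0^2$. This proves the lemma for small $\varepsilon_0$. ∎

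**Proof of Theorem 3.** We first show that

$$
\mathbb E\min_at_a'\le\alpha^{-1}(1-c\varepsilon_0)Z+1 .
\tag{14}
$$

Suppose that $\bar t\ge(1+c_1\varepsilon_0/4)t_*$. Then $Z\ge(1+c\varepsilon_0)t_*$, and (14) follows from (12) with $a=*$.

Otherwise, let $I=\{a:t_a\le(1+c_1\varepsilon_0/2)t_*\}$. Markov's inequality, applied to the numbers $t_a-t_*\ge0$, gives $|I|>N/2$. By (10) and (11),

$$\min_at_a'\le1+\alpha^{-1}(1+c_1\varepsilon_0/2)\,t_*\min_{a\in I}\Gamma_a+2t_*\sum_{a\in I}\eta_a .$$

For small $c_0$, the last sum has mean at most $CNe^{-cd}\le C/d$. Lemma 6 and $t_*\le Z$ now give (14).

Averaging (12) over $a$ gives $\mathbb E\bar t'\le\alpha^{-1}(1+C/d)Z+1$. Together with (14) and $w\ge c$, this yields

$$\mathbb EZ'\le\alpha^{-1}(1-c\varepsilon_0)Z+1 .$$

Apply Lemma 5 to every pair, including one that minimizes $t_a'$. It shows that, after the feed-forward sublayer, the potential has conditional mean at most $(1+C/d)Z'+C$.

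Let $Z_l$ be the potential after $l$ layers. We have proved that

$$\mathbb EZ_{l+1}\le\alpha^{-1}(1-c\varepsilon_0)\,\mathbb EZ_l+C\le\lambda^{-1}\mathbb EZ_l+C,\qquad\lambda=\alpha+c\varepsilon_h .$$

Since $Z_0=1$, iteration gives $\mathbb EZ_l\le C/\Psi_l(\lambda)$.

The initial pairs are identical, and their dynamics is symmetric under relabeling. At depth $l$ we therefore have $\mathbb Et_1=\mathbb E\bar t\le C\,\mathbb EZ_l$. By (2), $\bar F_l\ge\sigma|OVu_1|$, with $O$ and $V$ independent of $u_1$. Given $u_1$, the ratio $|OVu_1|/|u_1|$ is a product of independent variables with laws $\chi_d/\sqrt d$ and $\chi_p/\sqrt p$, whose reciprocals have bounded means. Hence $\mathbb E[1/\bar F_l]\le C/\Psi_l(\lambda)$. Jensen's and Markov's inequalities give the two remaining assertions. ∎

**Proof of Corollary 1.** For $0<x\le C$, we have $\sum_{k=0}^l(1+x)^{-k}\asymp\min(l+1,1/x)$. Part 1 follows from Theorems 2 and 3 with $\kappa=0$.

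Next, $1-\alpha_\kappa^2=\sigma^2\kappa(2-\kappa)/(1+\sigma^2)$, so $1-\alpha_\kappa\asymp\kappa$. If $\kappa/\varepsilon$ is large enough, the argument of $\Psi_l$ in Theorem 2 is at most $1-c\kappa$, which gives part 2. If $\kappa/\varepsilon$ is small enough, Theorem 3 applies with $\kappa_0=1/2$, and the argument of $\Psi_l$ there is at least $1+c\varepsilon$. This gives part 3. ∎

### A.6 Proof of Theorem 4

By induction on $j\le l$, all tokens of $B_{l-j}(S)$ have the same value after $j$ layers. Indeed, a token of $B_{l-j-1}(S)$ belongs to $B_{l-j}(S)$ and attends only within that set, so each of its heads returns the common value. The same holds for $S'$.

The two common values therefore evolve as in (4), with one pair, $\kappa=0$ and all signs equal to $1$. Let $t^{(j)}$ be their inverse distance after $j$ layers. Inequality (12) holds for every choice of signs and any number of pairs. Together with Lemma 5, it gives

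$$\mathbb E\,t^{(j+1)}\le(1+C/d)\,\mathbb E\,t^{(j)}+C .$$

For $l\le d$, we obtain $\mathbb E\,t^{(l)}\le C(\theta^{-1}+l)$. As at the end of the proof of Theorem 3, $\mathbb E[1/\bar F_l]\le C\,\mathbb E\,t^{(l)}$. Jensen's inequality gives the bound on $\mathbb E\bar F_l$. ∎
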